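# Federated Distributionally Robust Optimization with Non-Convex Objectives: Acceleration to the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated distributionally robust optimization (FDRO) trains one model against the worst admissible mixture of $N$ workers' losses. For non-convex losses and delays at most $\tau$, Jiao, Yang and Song bring a squared stationarity gap below $\varepsilon$ in $O(\varepsilon^{-3})$ iterations. The prox-linear method needs $O(\tau\varepsilon^{-1})$ iterations, which is optimal if only the gradients are Lipschitz. We show that any Hölder continuity of the Hessians permits a smaller exponent, although the robust objective is non-smooth and workers send only values and gradients. For Lipschitz Hessians, our algorithm needs $\tilde O(\tau\varepsilon^{-7/8})$ iterations for every fixed $N$, and $O(\tau N^{k+11}\varepsilon^{-7/8-1/k})$ iterations for every fixed integer $k\ge1$. These bounds hold for every convex uncertainty set, do not depend on the model dimension, and require no non-degeneracy condition. For fixed $N$, the dependence on $\tau$ and $\varepsilon$ is optimal for game stationarity, up to logarithms.

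**Index Terms:** Federated learning, distributionally robust optimization, acceleration, iteration complexity.

## I. Introduction

Much training data stays on the phones, sensors and hospital servers that produce it, and these workers rarely share a data distribution. A model fitted to their average loss can serve some of them badly. FDRO [1], [2] guards against this by solving

$$\min_{w\in\mathbb R^d}F(w),\qquad F(w)=\max_{p\in\mathcal P}\sum_{j=1}^Np_jf_j(w).\tag{1}$$

Worker $j$ holds the possibly non-convex loss $f_j$. The master knows $\mathcal P$, a nonempty closed convex subset of the probability simplex. This covers the $CD$-norm set and the other uncertainty sets of [1].

**Motivation.** Theorem 1 of Jiao, Yang and Song [1] bounds the iteration complexity of their asynchronous algorithm ASPIRE-EASE by $O(\varepsilon^{-3})$. It assumes upper and lower bounds on the movement of the iterates, and it concerns an approximation of $\mathcal P$ that is frozen after a preset time. Three questions follow. Can the assumption on the iterates be removed? Can the guarantee refer to all of $\mathcal P$? What is the best exponent of $1/\varepsilon$?

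The last question is the hard one. For a single loss with Lipschitz gradient and Hessian the answer is $7/8$, and the algorithms attaining it turn negative curvature into descent. In (1), a direction of negative curvature for one mixture can have positive curvature for another, so following it can increase $F$.

We address this with a **C**urvature-**RES**erving **T**rust-region method (CREST). It stores negative curvature when it finds it, and later combines the stored directions to decrease $F$. Its subroutine, **S**ubspace **I**nspection by **F**inite differences and **T**verberg partitions (SIFT), either supplies such curvature or supplies a subspace in which stationarity implies approximate stationarity in $\mathbb R^d$.

**Contributions.**

1. For Lipschitz Hessians and fixed $N$, we prove the iteration complexity $\tilde O(\tau\varepsilon^{-7/8})$. Every exponent above $7/8$ is attained with polynomial dependence on $N$. To our knowledge, the best published dimension-free exponent for (1) without a non-degeneracy condition is $1$.
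2. For $\nu$-Hölder Hessians we obtain the exponent $(4+3\nu)/(4+4\nu)<1$. The guarantee concerns all of $\mathcal P$ and assumes nothing about the iterates.
3. We show that the exponent $7/8$ and the linear dependence on $\tau$ are optimal.

The condition on the Hessians is not assumed in [1]. Section VI shows that, without an additional condition, no dimension-free exponent below $1$ is possible.

## II. Preliminaries

### A. Earlier Work

All rates below refer to a squared residual of $\varepsilon$, as in [1].

For general smooth non-convex–concave problems, game stationarity costs $\tilde O(\varepsilon^{-5/4})$ gradients [3], and $\Theta(\varepsilon^{-5/4})$ is the exact deterministic order [4]. For the composite structure (1), prox-linear methods need $O(\varepsilon^{-1})$ evaluations [5], [6]. Smoothed descent-ascent has the same rate under strict complementarity [7]. Delayed stochastic prox-linear steps are analyzed in [8].

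For one smooth function, the exponent $7/8$ is attained in [9], [10] and its Hölder version in [11]. Zhou [12] proved the matching lower bound, which [13] extends to randomized methods.

Higher-order methods for composite problems [14] need full Hessians, and forming these by finite differences introduces a power of $d$ [15]. The framework of [16] transfers unconstrained rates to inequality-constrained problems through local changes of variables, with constants that depend on the non-degeneracy of the constraints. For general constraint sets, the exponent $1$ persists despite higher-order smoothness [17].

We borrow several ideas:

- Running a convex method until it exhibits negative curvature is the principle of [9].
- Using Tverberg's theorem to compress several matrices to scalars is due to Knill, Laflamme and Viola [18].
- Our potential contains the log-partition function behind the entropic barrier [19]. We cut it as in the center-of-gravity method.
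- Polynomial expansions of solutions of parametric linear systems are standard [20].

### B. Protocol and Cutting Plane Formulation

As in [1], at least $S$ workers are active in each master iteration, and every worker is active at least once in any $\tau$ consecutive iterations. An active worker reports its loss and gradient at the last point it received, and may receive a new point. A *round*, in which all workers evaluate one point, therefore takes at most $2\tau$ iterations. We count iterations and messages, and leave the master's computation unrestricted.

Write $f=(f_1,\dots,f_N)$ and $\sigma(a)=\max_{p\in\mathcal P}p^\top a$, so that $F=\sigma\circ f$. The function $\sigma$ is subadditive and $1$-Lipschitz for $\|\cdot\|_\infty$. Its subdifferential $\partial\sigma(a)$ is the set of maximizing $p$. Unmarked norms are Euclidean or spectral.

For finitely many cutting planes $p^l\in\mathcal P$, the augmented Lagrangian of [1] is

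$$L_p=h+\sum_l\lambda_l\Big(\sum_jp^l_jf_j(w_j)-h\Big)+\sum_j\phi_j^\top(z-w_j)+\frac{\kappa_1}2\sum_j\|z-w_j\|^2,\qquad\lambda_l\ge0.$$

### C. Two Known Facts

**Fact 1** ([21, Lemmas 5.4, 5.5, 5.7]). A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\Pr(X\le0)\ge1/e$ and $\Pr(|X|>t)\le e^{1-t}$ for $t\ge0$.

The tail bound gives $\mathbb E|X|^n\le e\,n!$. Hence, for $0\le t\le1/8$,

$$\Pr\Big(X\le-\frac19\Big)\ge\frac1e-\frac19>\frac14,\qquad \mathbb Ee^{tX}\le1+\frac{t^2}2+\frac{et^3}{1-t}\le1+t^2.\tag{2}$$

**Fact 2** (Tverberg [22]). Any $N(N+1)+1$ points of $\mathbb R^N$ can be partitioned into $N+1$ groups whose convex hulls have a common point.

## III. Curvature-Reserving Trust-Region Method

CREST works in epochs. Its parameters are fixed in Setting 1 of Section V. An epoch with center $z$ uses the models

$$q_j(x)=f_j(z)+\nabla f_j(z)^\top x+\tfrac12x^\top A_jx,$$

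where the symmetric matrix $A_j$ approximates $\nabla^2f_j(z)$. Put $q=(q_1,\dots,q_N)$, $q_p=\sum_jp_jq_j$ and $A(p)=\sum_jp_jA_j$.

**1) Probes.** To *probe* $v$ is to learn $A_1v,\dots,A_Nv$. Let $Z$ be the span of the vectors probed so far in the epoch. By linearity, it suffices to probe unit vectors $v\perp Z$. The $i$-th such probe uses one round to obtain

$$\tilde a_j=\frac{\nabla f_j(z+t_iv)-\nabla f_j(z)}{t_i},\qquad t_i=r(4i^2)^{-1/\nu}.$$

The master defines $A_jv$ to have the same component in $Z^\perp$ as $\tilde a_j$, and to satisfy $u^\top A_jv=v^\top A_ju$ for $u\in Z$. Lemma 1 shows that these answers come from fixed symmetric matrices.

**2) State.** The master keeps a displacement $x\in Z$, an offset $b\in\mathbb R^N$, and a list $\mathcal R$ of reserves. A *reserve* is a pair $(a,E)$, where $a\in\mathbb R^N$, $E\subseteq Z$ is a subspace of dimension $N+1$, and

$$\tfrac{s^2}{2}\,v^\top A_jv=a_j\qquad\text{for all }j\text{ and all unit }v\in E.\tag{3}$$

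Let $dp$ be the uniform probability measure on $\mathcal P$ within its affine hull. Define

$$\varphi(p)=p^\top b+\sum_{(a,E)\in\mathcal R}\min\{0,p^\top a\},\qquad \Phi(b)=\theta\ln\int_{\mathcal P}e^{\varphi(p)/\theta}\,dp.$$

The *Gibbs distribution* has density proportional to $e^{\varphi/\theta}$ and is log-concave. Let $\bar p$ be its mean and $\Sigma$ its covariance, and put $\|g\|_\Sigma=\|\Sigma^{1/2}g\|$.

**3) Moves.** Given a subspace $Y\subseteq Z$, the master minimizes

$$\Gamma(y,g)=\sigma\big(q(x+y)-b-g\big)+\frac{\|b+g\|_\infty}\kappa+\bar p^\top g+\frac2\theta\|g\|_\Sigma^2+\mu\|y\|^2\tag{4}$$

over $y\in Y$ and $g\in\mathbb R^N$, subject to $\|y\|\le s$ and $\|g\|_\Sigma\le\chi\theta$. A minimizer exists, because $\sigma(a-g)+\bar p^\top g\ge\bar p^\top a$ makes $\Gamma$ coercive in $g$.

The objective is a finite convex function of a smooth map. If both inequality constraints are slack at the minimizer, the chain rule therefore gives a multiplier $p$ with

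$$p\in\partial\sigma\big(q(x+y)-b-g\big),\quad \nabla q_p(x+y)+2\mu y\perp Y,\quad \Big\|p-\bar p-\frac4\theta\Sigma g\Big\|_1\le\frac1\kappa.\tag{5}$$

**4) Spending the reserves.** The master chooses weights $t_a\in[0,1]$, one per reserve, that minimize $\sigma(b+\sum t_aa)$. Starting from $\hat x=x$, it treats the reserves in turn. For $(a,E)$, it picks a unit $v\in E$ orthogonal to the $N$ current gradients $\nabla q_j(\hat x)$, which is possible since $\dim E=N+1$. It then adds $s\sqrt{t_a}\,v$ to $\hat x$. By (3), the final point satisfies

$$q(\hat x)=q(x)+\sum t_aa.\tag{6}$$

**Algorithm 1 (CREST-SIFT).** Start with $z=w^0$.

1. Run one round at $z$. Set $x=0$, $b=0$, $\mathcal R=\emptyset$ and $Z=\{0\}$.
2. Repeat $J$ times: compute $\bar p$ and $\Sigma$, and call SIFT.
   - If it returns a reserve, append it to $\mathcal R$.
   - If it returns a subspace $Y$, solve (4) and set $(x,b)\leftarrow(x+y,b+g)$. If both constraints of (4) are slack, leave the loop as follows:
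     - if $\|b\|_\infty\le Lr^2/2$, **output** $(z+x,p)$, with $p$ from (5);
     - otherwise, go to step 3.
3. Spend the reserves, set $z\leftarrow z+\hat x$, and go to step 1.

## IV. Subspace Inspection

The multiplier in (5) is unknown until (4) has been solved. SIFT therefore builds one subspace that works for every multiplier near $\bar p$.

Let $\ell_1,\dots,\ell_N$ be the columns of $\Sigma^{1/2}$. Call the $2N$ vectors $\bar p\pm\ell_i/9$ *test points*. With $T_m$ the Chebyshev polynomial, define a polynomial $\pi$ of degree $m-1$ by

$$1-t\pi(t)=T_m\Big(\frac{\kappa+1-2t/\mu}{\kappa-1}\Big)\Big/T_m\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

The usual Chebyshev estimate and Setting 1 give

$$|1-t\pi(t)|\le2e^{-2m/\sqrt\kappa}\le\gamma\qquad(\mu\le t\le\kappa\mu).\tag{7}$$

Each call keeps a list of unit vectors $v_l$, each labeled by a test point. The list starts empty, and the call repeats the following *trial*.

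**1) Deflation.** Let $V$ be the span of all $\nabla q_j(x)$, $v_l$ and $A_jv_l$. Probe a basis of $V$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $C=\Pi(A(\bar p)+2\mu I)\Pi$.

**2) Expansion.** For $u\in V$ and $\mathbf 1^\top p=1$, consider the recursion

$$y_0=0,\qquad \zeta_i=\Pi\big(A(p)+2\mu I\big)(u+y_i),\qquad y_{i+1}=y_i-\pi(C)\zeta_i.\tag{8}$$

The vector $\zeta_i$ is linear in $u$. It is a polynomial of degree at most $i+1$ in $p_1,\dots,p_{N-1}$.

For each basis vector $u$, for $i=0,\dots,k$ in order, and for each coefficient vector $c$ of $\zeta_i$, probe $c,Cc,\dots,C^{m-1}c$. These probes determine the coefficients of $y_{i+1}$ and $\zeta_{i+1}$. Let $U\subseteq V^\perp$ be the span of the vectors probed in this step.

**3) Inspection.** If $v^\top A(p^\circ)v\ge-\mu$ for every unit $v\in U$ and every test point $p^\circ$, return $Y=V\oplus U$. Otherwise append a violating $v$ to the list, with label $p^\circ$.

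**4) Partition.** If some label $p^\circ$ now has $N(N+1)+1$ vectors, apply Fact 2 to their points $a^l=\frac{s^2}2(v_l^\top A_jv_l)_{j\le N}$. This gives disjoint groups $I_0,\dots,I_N$, convex weights $\alpha_l$ on each group, and a point $a$ with $a=\sum_{l\in I_i}\alpha_la^l$ for every $i$. Return $a$ and the span $E$ of the vectors $u_i=\sum_{l\in I_i}\sqrt{\alpha_l}\,v_l$.

## V. Convergence Analysis

**Definition 1** (Stationarity gap [1]). The vector $\nabla G$ stacks the projected gradient residuals of $L_p$, each divided by its step size. It uses descent in $\{w_j\},z,h$ and ascent in $\{\lambda_l\},\{\phi_j\}$.

We impose only $\lambda_l\ge0$. In [1] all variables are also confined to boxes. Our bound on $\nabla G$ remains valid for any boxes that contain the output.

**Definition 2** (Stationary pair). A pair $(w,p)\in\mathbb R^d\times\mathcal P$ is $(\eta,\delta)$-*stationary* if

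$$\Big\|\sum_jp_j\nabla f_j(w)\Big\|\le\eta\qquad\text{and}\qquad p\in\partial\sigma(f(w)+c)\ \text{ for some }\|c\|_\infty\le\delta.$$

The second condition implies $p^\top f(w)\ge F(w)-2\delta$. Requiring $\|c\|\le\eta$ instead gives $\eta$-game stationarity in the sense of [4].

**Assumption 1** (Smoothness). Each $\nabla f_j$ is $L$-Lipschitz, and $F(w^0)-\inf F\le\Delta$.

**Assumption 2** (Hölder Hessians). There are $\rho>0$ and $\nu\in(0,1]$ with $\|\nabla^2f_j(w)-\nabla^2f_j(w')\|\le\rho\|w-w'\|^\nu$ for all $j,w,w'$.

**Setting 1.** Given $\eta,\delta>0$ and an integer $k\ge1$, put

$$r=\min\Big\{\Big(\frac\eta{256\rho}\Big)^{\frac1{1+\nu}},\sqrt{\frac\delta L}\Big\},\qquad\kappa=\frac{Lr}\eta,\qquad\gamma=\frac{\kappa^{-3/(2k)}}4,\qquad\chi=\frac\gamma{36\sqrt N},$$

$$J=\Big\lceil\frac{64N\ln(4\kappa)}{\chi^2}\Big\rceil,\quad s=\frac rJ,\quad\mu=\frac\eta{4s},\quad\theta=\frac{\mu s^2}{\chi^2},\quad m=\Big\lceil\sqrt\kappa\ln\frac2\gamma\Big\rceil.$$

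**Theorem 1** (Iteration complexity). *Let Assumptions 1 and 2 hold, and let $\kappa\ge4$. Under every admissible schedule, Algorithm 1 outputs an $(\eta,\delta)$-stationary pair within $K$ rounds, and hence within $2\tau K$ iterations, where*

$$K=O\left(N^9\binom{N+k+1}{N}\,\kappa^{3/k}\,(\ln\kappa)^2\Big(\sqrt\kappa+\frac{L\Delta}{\eta^2\sqrt\kappa}\Big)\right).$$

*The implied constant is universal.*

***Proof:*** The proof is given in the Appendix. ∎

For $\nu=1$, the main term $L\Delta/(\eta^2\sqrt\kappa)$ is of order

$$\Delta L^{1/2}\rho^{1/4}\eta^{-7/4}+\Delta L^{3/4}\eta^{-3/2}\delta^{-1/4}.$$

**Corollary 1** (The gap of [1]). *Fix $L,\rho,\nu,\Delta$, and let $\alpha=(4+3\nu)/(4+4\nu)$. There is $c_0>0$ such that, for $\varepsilon\le c_0/N$, Algorithm 1 yields at most $N$ cutting planes and a point with $\|\nabla G\|^2\le\varepsilon$ within $T(\varepsilon)$ iterations, where*

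$$T(\varepsilon)=O\big(\tau\,\varepsilon^{-\alpha}\log^{N+2}(1/\varepsilon)\big)\quad\text{for each fixed }N,$$

$$T(\varepsilon)=O\big(\tau\,N^{k+11}\varepsilon^{-\alpha-1/k}\big)\quad\text{for each fixed }k.$$

*The bound on $\nabla G$ holds for all step sizes. It persists when any further planes from $\mathcal P$ are added with zero multipliers.*

***Proof:*** Take $\eta=\sqrt{\varepsilon/2}$ and $\delta=\sqrt{\varepsilon/(8N)}$, and let $(w,p)$ be the output. By Carathéodory's theorem, $p=\sum_l\lambda_lp^l$ is a convex combination, with positive weights, of at most $N$ extreme points of $\mathcal P$. They all lie in the face $\partial\sigma(f(w)+c)$. Hence $F(w)-2\delta\le(p^l)^\top f(w)\le F(w)$.

Set $z=w_j=w$, $h=F(w)$ and $\phi_j=p_j\nabla f_j(w)$. The partial gradients of $L_p$ in $w_j$, $h$ and $\phi_j$ vanish. The gradient in $z$ has norm at most $\eta$, and each derivative in $\lambda_l$ lies in $[-2\delta,0]$. An added plane has multiplier zero and a nonpositive derivative, so its residual is zero. Projections are nonexpansive, so $\|\nabla G\|^2\le\eta^2+4N\delta^2=\varepsilon$.

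With these tolerances,

$$\kappa=\Theta\big(\min\{\varepsilon^{-\nu/(2+2\nu)},(N\varepsilon)^{-1/4}\}\big).$$

Thus $\kappa\ge4$ for small $c_0$, $\kappa=O(\varepsilon^{-1/4})$, and $1/(\varepsilon\sqrt\kappa)=O(N^{1/8}\varepsilon^{-\alpha})$. The first bound follows from Theorem 1 with $k=\lceil\ln\kappa\rceil$. For fixed $k$, the binomial coefficient is $O(N^{k+1})$ and $\kappa^{3/k}(\ln\kappa)^2=O(\varepsilon^{-1/k})$, which gives the second. ∎

**Theorem 2** (Communication complexity). *Under the hypotheses of Theorem 1, Algorithm 1 transmits at most $(2d+1)NK$ real numbers.*

***Proof:*** In a round, each worker receives one point and returns one value and one gradient. A worker with no pending request need not send any numbers. ∎

**Discussion.** Table I compares the rates for fixed $N$. Synchronous methods are charged $2\tau$ iterations per round. For $\nu=1$, Corollary 1 also gives $\tau\varepsilon^{-7/8-o(1)}$ whenever $N=\varepsilon^{-o(1)}$.

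*Table I. Iteration complexity for FDRO.*

| Method | Condition beyond Lipschitz gradients | Iterations |
|---|---|---|
| ASPIRE-EASE [1] | bounds on iterate movement | $O(\varepsilon^{-3})$ for fixed $\tau$ |
| Tracked-FOAM [4] | joint smoothness in $(w,p)$ | $O(\tau\varepsilon^{-5/4})$ |
| Prox-linear [5], [6] | none | $O(\tau\varepsilon^{-1})$ |
| CREST-SIFT | $\nu$-Hölder Hessians | $\tilde O(\tau\varepsilon^{-(4+3\nu)/(4+4\nu)})$ |
| CREST-SIFT | Lipschitz Hessians | $\tilde O(\tau\varepsilon^{-7/8})$ |

## VI. Optimality and Bounded Models

### A. A Matching Lower Bound

We use the main theorem of Zhou [12]. Fix $L,\rho,\Delta$, and let $\eta'$ be sufficiently small. Then every deterministic first-order method started at $0$ needs $\Omega(\Delta L^{1/2}\rho^{1/4}(\eta')^{-7/4})$ queries to reach $\|\nabla\psi\|\le\eta'$ for some function $\psi$, in some dimension. This function has $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian, and $\psi(0)-\inf\psi\le\Delta$.

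**Theorem 3** (Lower bound). *Fix $N\ge2$, $S<N$, $\mathcal P$, $L$, $\rho$ and $\Delta$, and let $\nu=1$. For all sufficiently small $\eta$ and all $\delta>0$, every deterministic algorithm in the protocol of Section II needs*

$$\Omega\big(\tau N^{-7/4}\Delta L^{1/2}\rho^{1/4}\eta^{-7/4}\big)$$

*iterations to find an $(\eta,\delta)$-stationary pair, on some instance and schedule.*

***Proof:*** Number the workers so that $\omega=\max_{p\in\mathcal P}p_1\ge1/N$. Take $w^0=0$, $f_1=\psi-\psi(0)+\Delta+4\delta/\omega$, and $f_j=0$ for $j>1$. Then $f_1\ge4\delta/\omega$ and $F=\omega f_1$, so both assumptions hold.

A stationary pair satisfies $p_1f_1(w)\ge\omega f_1(w)-2\delta$. Hence $p_1\ge\omega/2$ and $\|\nabla\psi(w)\|\le2N\eta$.

Let worker 1 be active only at multiples of $\tau$, and let the others always be active. An algorithm that stops after $T$ iterations can then be simulated with at most $T/\tau+2$ queries to $\psi$, counting the origin and the output. Apply Zhou's theorem with $\eta'=2N\eta$. ∎

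For fixed $N$, game stationarity with squared residual $\varepsilon$ therefore has dimension-free deterministic complexity $\tilde\Theta(\tau\varepsilon^{-7/8})$, for every uncertainty set. If Assumption 2 is dropped, the same reduction applies to the $\Omega(L\Delta/\eta^2)$ bound of [23] for functions with $L$-Lipschitz gradient. It then gives $\Omega(\tau\varepsilon^{-1})$.

### B. A Norm Constraint

**Corollary 2.** *Corollary 1 also holds over the ball $\|w\|\le R$, with $w^0=0$ and with $N+2$ in place of $N$. The constants then depend also on $R$ and $G_0=\max_j\|\nabla f_j(0)\|$.*

***Proof:*** Let $\Lambda=2L+G_0/R$ and $f_0(w)=\frac\Lambda2(\|w\|^2-R^2)$. Apply Theorem 1 to the losses $(2f,2f_0,0)$ and the set $\{(p,t,1-t)/2:p\in\mathcal P,\ 0\le t\le1\}$. The master evaluates the two new losses itself, and the objective is $F+\max\{f_0,0\}$.

Outside the ball, the radial derivative of $p^\top f+f_0$ is at least $(\Lambda-L)R-G_0=LR$. The infimum of the new objective is thus the minimum of $F$ on the ball.

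The output satisfies $\|\sum_jp_j\nabla f_j(w)+t\Lambda w\|\le\eta$. There are three cases.

- If $f_0(w)>\delta$, then $t=1$. This is impossible once $\eta<LR$.
- If $f_0(w)<-\delta$, then $t=0$, and $(w,p)$ is a stationary pair inside the ball.
- Otherwise $w$ is within $2\delta/(\Lambda R)$ of the sphere. Moving it radially onto the sphere changes values and gradients by $O(\delta)$, and makes $t\Lambda w$ a normal vector.

A projected gradient residual is at most the norm of the gradient plus any normal vector. The proof of Corollary 1 therefore applies after rescaling $\eta$ and $\delta$ by a constant. ∎

## VII. Limitations and Future Work

Our results concern iterations and messages in exact arithmetic. The master computes Gibbs moments and Tverberg partitions and solves the non-convex problem (4), and we make no claim about the cost of these operations. ASPIRE-EASE needs only a single loop of simple steps. Our dependence on $N$ is large, and we do not know whether the exact exponent $7/8$ can be reached with overhead polynomial in $N$ and $\log(1/\varepsilon)$.

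All queries of Algorithm 1 lie within distance $r$ of $\{F\le F(w^0)\}$, so a box containing that neighborhood has no effect. Active box constraints are not covered, and [17] indicates that general constraints obstruct acceleration. The gain also disappears under the much tighter dual tolerance $\delta\asymp\eta^2/L$.

## VIII. Conclusion

With Lipschitz Hessians and a fixed number of workers, robustness does not change the accuracy exponent of non-convex optimization. For every convex uncertainty set, CREST-SIFT attains the rate $\varepsilon^{-7/8}$ of a single smooth loss up to logarithms, with optimal dependence on the delay bound.

## Appendix: Proof of Theorem 1

Lemma 1 controls the models, and Lemma 2 analyzes SIFT. Lemma 3 shows that moves and reserves both lower a potential. Lemma 4 converts that decrease into a decrease of the robust model objective.

Put $D=J\mu s^2=\eta r/4$. Since $J\ge\max\{64,8/\gamma\}$, $\gamma\le1/4$ and $\kappa\ge4$, we have

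$$\frac{2L}\kappa=\frac{8\mu}J\le\gamma\mu,\qquad2L+2\mu\le\kappa\mu,\qquad\rho r^\nu\le\frac\eta{256r}\le L.\tag{9}$$

**Lemma 1** (Models). *The answers to any finite sequence of probes in an epoch are exact products with symmetric matrices $A_j$ satisfying $\|A_j\|\le2L$. For these matrices and all $\|x\|\le r$,*

$$\|\nabla f_j(z+x)-\nabla q_j(x)\|\le\frac\eta{128},\qquad|f_j(z+x)-q_j(x)|\le\frac{\eta r}{256}.\tag{10}$$

***Proof:*** Fix $j$, let $H=\nabla^2f_j(z)$, and start with $A=H$. We maintain two properties: $A$ reproduces all answers so far, and $A$ and $H$ have the same compression to $Z^\perp$.

At the $i$-th probe, let $c$ be the component of $\tilde a_j-Hv$ in $Z^\perp$. Assumption 2 gives $\|c\|\le\rho t_i^\nu$. Add to $A$ the Powell symmetric Broyden correction

$$cv^\top+vc^\top-(v^\top c)vv^\top.$$

This matrix vanishes on $Z$, maps $v$ to $c$, and has zero compression to $(Z+\mathbb Rv)^\perp$. Both properties are therefore preserved. Its norm is at most $2\|c\|$, so at all times

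$$\|A-H\|\le\sum_{i\ge1}\frac{2\rho r^\nu}{4i^2}\le\rho r^\nu.$$

By (9), $\|A\|\le2L$. For $\|x\|\le r$ we also have $\|\nabla^2f_j(z+x)-A\|\le2\rho r^\nu$. Integrating once and twice bounds the two errors in (10) by $2\rho r^{1+\nu}$ and $\rho r^{2+\nu}$. Finally, $\rho r^{1+\nu}\le\eta/256$. ∎

The probe count in the next lemma does not depend on the answers. Each epoch is therefore finite, and we analyze it with the matrices given by Lemma 1.

**Lemma 2** (Inspection). *A call to SIFT makes $O\big(N^7\binom{N+k+1}Nm\big)$ probes and has one of two outcomes.*

*(a) It returns a reserve $(a,E)$ with $a^\top p^\circ\le-\mu s^2/2$ for some test point $p^\circ$.*

*(b) It returns a subspace $Y$ with the following property. Let $p\in\mathcal P$ have the form*

$$p=\bar p+\frac19\sum_i\xi_i\ell_i+p',\qquad\|\xi\|_1\le\gamma,\qquad\|p'\|_1\le\frac1\kappa.\tag{11}$$

*If $y\in Y$, $\|y\|\le s$, and $\zeta_*:=\nabla q_p(x+y)+2\mu y$ is orthogonal to $Y$, then $\|\zeta_*\|\le\mu s$.*

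***Proof:*** There are $2N$ labels, so there are at most $2N^2(N+1)+1$ trials, and $\dim V=O(N^4)$ in each. For one basis vector $u$, the number of coefficients of $\zeta_0,\dots,\zeta_k$ is at most

$$\sum_{i=0}^k\binom{N+i}{i+1}<\binom{N+k+1}N.$$

Each coefficient costs $m$ probes, which proves the count.

*Outcome (a).* Each new list vector lies in $V^\perp$. Hence the $v_l$ are orthonormal, and $v_l^\top A_jv_{l'}=0$ for all $l\ne l'$ and all $j$. The groups are disjoint, so $u_0,\dots,u_N$ inherit both properties. Moreover,

$$\tfrac{s^2}2u_i^\top A_ju_i=\sum_{l\in I_i}\alpha_la_j^l=a_j.$$

This proves (3). Every point used satisfies $(a^l)^\top p^\circ<-\mu s^2/2$, and so does their convex combination $a$.

*Outcome (b).* Let $\hat A(p)$ be the compression of $A(p)$ to $U$. Put $\hat C(p)=\hat A(p)+2\mu I$ and $\hat C=\hat C(\bar p)$. The inspection step gives

$$\hat C\pm\hat A(\ell_i/9)\succeq\mu I\qquad\text{for every }i.$$

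Together with (9), this yields $\mu I\preceq\hat C\preceq\kappa\mu I$ and $-\hat C\preceq\hat A(\ell_i/9)\preceq\hat C$. Also $\|A(p')\|\le2L/\kappa\le\gamma\mu$. By (11),

$$\big\|\hat C^{-1/2}\hat C(p)\hat C^{-1/2}-I\big\|\le2\gamma.\tag{12}$$

Write $y=u+y_*$ with $u\in V$ and $y_*\in U$, and run (8) at this $p$ and $u$. By the construction of $U$, it contains $y_i$ and $C^n\zeta_i$ for all $i\le k$ and $n<m$. In particular, $\pi(C)\zeta_i=\pi(\hat C)\zeta_i$.

Since $\zeta_*\perp V$ and $\nabla q_p(x)\in V$, we have $\zeta_*=\Pi(A(p)+2\mu I)(u+y_*)$. Subtracting this from (8) gives

$$\zeta_i-\zeta_*=\Pi\big(A(p)+2\mu I\big)(y_i-y_*).\tag{13}$$

Projecting (13) onto $U$ gives $\zeta_i=\hat C(p)(y_i-y_*)$. Therefore

$$y_{i+1}-y_*=\big(I-\pi(\hat C)\hat C(p)\big)(y_i-y_*).$$

Conjugation by $\hat C^{1/2}$ turns the matrix on the right into

$$I-\big[\pi(\hat C)\hat C\big]\big[\hat C^{-1/2}\hat C(p)\hat C^{-1/2}\big].$$

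By (7) and (12), its norm is at most $\gamma+(1+\gamma)2\gamma\le4\gamma$. Hence

$$\|y_k-y_*\|\le\sqrt\kappa\,(4\gamma)^k\|y_*\|\le s/\kappa.$$

Finally, project (13) with $i=k$ onto $Y^\perp$. The vectors $\zeta_k$ and $y_k-y_*$ lie in $Y$, while $\zeta_*\in Y^\perp$. Thus $\|\zeta_*\|\le\|A(p)\|\,s/\kappa\le2Ls/\kappa\le\mu s$. ∎

Define the potential

$$\Psi=\sigma(q(x)-b)+\frac{\|b\|_\infty}\kappa+\Phi(b).$$

It equals $F(z)$ at the start of an epoch.

**Lemma 3** (Progress). *Appending a reserve lowers $\Psi$ by at least $\mu s^2/16$. A move never raises $\Psi$, and lowers it by at least $\mu s^2$ if a constraint of (4) is tight. If both constraints are slack, the multiplier in (5) satisfies $\|\nabla q_p(x+y)\|\le3\eta/4$.*

***Proof:*** Let $P$ be drawn from the Gibbs distribution before the step. Every linear function of $P$ is constant or log-concave.

*Reserves.* Since $|a^\top\ell_i|\le\|a\|_\Sigma$, Lemma 2(a) gives $a^\top\bar p-\|a\|_\Sigma/9\le-\mu s^2/2$. By (2), the event $a^\top P\le-\mu s^2/2$ has probability at least $1/4$. If $\|a\|_\Sigma=0$, it has probability $1$. Using $\mu s^2=\chi^2\theta$, the change in $\Psi$ is

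$$\theta\ln\mathbb E\,e^{\min\{0,a^\top P\}/\theta}\le\theta\ln\Big(1-\frac{1-e^{-\chi^2/2}}4\Big)\le-\frac{\theta\chi^2}{16}=-\frac{\mu s^2}{16}.$$

*Moves.* We have $\|g\|_\Sigma/\theta\le\chi\le1/8$. By (2),

$$\Phi(b+g)-\Phi(b)=\theta\ln\mathbb E\,e^{g^\top P/\theta}\le\bar p^\top g+\frac{\|g\|_\Sigma^2}\theta.$$

Since $\Gamma(y,g)\le\Gamma(0,0)=\Psi-\Phi(b)$, the new potential is at most

$$\Psi-\frac{\|g\|_\Sigma^2}\theta-\mu\|y\|^2.$$

A tight constraint makes one of the two subtracted terms equal to $\mu s^2$.

*Slack constraints.* By (5), $p$ has the form (11) with $\xi=36\,\Sigma^{1/2}g/\theta$, because $\|\xi\|_1\le36\sqrt N\chi=\gamma$. Lemma 2(b) gives $\|\nabla q_p(x+y)\|\le\mu s+2\mu s=3\eta/4$. ∎

**Lemma 4** (Spending). *The point $\hat x$ of step 3 satisfies*

$$\sigma(q(\hat x))\le\Psi-\frac{\|b\|_\infty}{2\kappa}+\frac D{32}.$$

***Proof:*** The bilinear minimax theorem gives

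$$\max_{\mathcal P}\varphi=\min_{0\le t_a\le1}\sigma\Big(b+\sum t_aa\Big).$$

By (6) and the subadditivity of $\sigma$,

$$\sigma(q(\hat x))\le\sigma(q(x)-b)+\max_{\mathcal P}\varphi.\tag{14}$$

There are at most $J$ reserves, and each has $\|a\|_\infty\le Ls^2$ by (3). The oscillation of $\varphi$ on $\mathcal P$ is therefore at most $B=2\|b\|_\infty+JLs^2$.

Let $p^*$ maximize $\varphi$, and put $\beta=1/(4\kappa)$. The set $(1-\beta)p^*+\beta\mathcal P$ has uniform measure at least $\beta^N$. By concavity, $\varphi\ge\max\varphi-\beta B$ on this set. Hence

$$\max\varphi\le\Phi(b)+\frac{\|b\|_\infty}{2\kappa}+\frac{JLs^2}{4\kappa}+N\theta\ln(4\kappa).$$

The third term equals $\mu s^2=D/J\le D/64$. The fourth is at most $D/64$ by the choice of $J$. Substituting into (14) proves the lemma. ∎

***Proof of Theorem 1:*** An epoch contains at most $J$ moves and reserves in total, and each contributes a displacement of at most $s$. Thus $\|x\|,\|\hat x\|\le Js=r$, and (10) applies at these points.

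Suppose the algorithm outputs $(w,p)=(z+x,p)$. By Lemma 3 and (10),

$$\Big\|\sum_jp_j\nabla f_j(w)\Big\|\le\frac{3\eta}4+\frac\eta{128}\le\eta.$$

By (5), $p\in\partial\sigma(f(w)+c)$ for $c=q(x)-f(w)-b$. Since $\eta\le Lr$,

$$\|c\|_\infty\le\frac{\eta r}{256}+\frac{Lr^2}2\le Lr^2\le\delta.$$

The output is therefore $(\eta,\delta)$-stationary.

Suppose instead that an epoch reaches step 3. By Lemma 3, there are two cases.

- If it completed all $J$ passes without a slack move, then $\Psi\le F(z)-D/16$.
- If it left the loop after a slack move, then $\Psi\le F(z)$ and $\|b\|_\infty/(2\kappa)>Lr^2/(4\kappa)=D$.

In both cases, Lemma 4 gives $\sigma(q(\hat x))\le F(z)-D/32=F(z)-\eta r/128$. By (10),

$$F(z+\hat x)\le F(z)-\frac{\eta r}{256}.$$

There are thus at most $1+256\Delta/(\eta r)=1+256L\Delta/(\eta^2\kappa)$ epochs. Each uses one initial round and at most $J$ calls to SIFT. Setting 1 gives $J=O(N^2\kappa^{3/k}\ln\kappa)$ and $m=O(\sqrt\kappa\ln\kappa)$. Multiplying by the probe count of Lemma 2 gives the stated bound on $K$. ∎
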